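\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\intr}{int}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Covering a Sussmann orbit with the least number of flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

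\begin{abstract}
This paper determines how many flows, fixed in advance and each used once in a fixed order, are needed to cover a manifold. Consider a bracket-generating driftless system on a connected manifold of dimension $k\ge3$. We show that the least number of smooth feedback laws that robustly steer every point of a compact set $K_0$ to every point of a compact set $K_1$ is $k+\sigma(K_0)+\sigma(K_1)$, where $\sigma(K)+1$ is the least number of admissible vector fields with no common zero in $K$. In particular, $k$ flows suffice whenever some input field vanishes nowhere, however many brackets are needed to span the tangent space. We also find the exact depth at which the flow decoder of Hanson and Raginsky represents a compact connected submanifold of Euclidean space. It equals the dimension, except for surfaces of negative Euler characteristic, which need three flows.
\end{abstract}

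\section{Introduction}

The problem studied here is the following. A connected $k$-dimensional manifold $M$ is given, and we seek vector fields $f_1,\dots,f_m$, as few as possible, for which
\begin{equation}\label{eq:decoder}
(t_1,\dots,t_m)\longmapsto e^{t_mf_m}\circ\dots\circ e^{t_1f_1}\xi
\end{equation}
maps a cube of times onto $M$, or onto a set containing a prescribed compact part of $M$. Spherical coordinates and Euler angles are solutions with $m=k$, and both rely on symmetry. The problem becomes harder if the same fields must serve for every initial point $\xi$, and harder again if they must obey nonholonomic constraints.

Hanson and Raginsky \cite{HR} proposed \eqref{eq:decoder} as the decoder in a global method of manifold learning, because its image lies in an immersed submanifold by Sussmann's orbit theorem \cite{Sus73}. They bounded the excess risk of empirical risk minimization, suggested using the learned fields for motion planning, and left the expressiveness of the architecture open. Their bounds can grow exponentially with $m$, so it matters how large $m$ must be before the approximation error can vanish. Kvalheim and Sontag \cite{KS} showed that \emph{unrestricted} autoencoders with $k$ latent variables reconstruct a compact $k$-manifold outside a set of small measure. Vigouroux et al.\ \cite{Vig} learn $k$ commuting flows, but assume that the manifold has a global chart.

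On the control side, the Chow--Rashevskii theorem \cite{Chow,Rash} joins two points by finitely many integral arcs, whose number and order depend on the points. Normal reachability and compactness give one finite list that serves a whole compact set \cite{Krener,Sus76,Jouan}, but they give no control of its length. If the fields must be used as given, the dimension does not bound this length: rotations about two nearly parallel axes generate $SO(3)$ only through long products \cite{Low}. Levitt and Sussmann \cite{LS} constructed a controllable pair of vector fields on every connected manifold. They need only two distinct fields, but may choose them without constraint. Agrachev and Caponigro \cite{AC} kept the constraints and allowed state feedback. They factored any diffeomorphism of a compact manifold isotopic to the identity into flows, with fields that depend on the diffeomorphism.

We also keep the constraints and allow feedback, and we obtain the following.
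\begin{enumerate}
\item For every bracket-generating system in dimension $k\ge3$, there is an exact formula for the shortest list of feedback laws that robustly steers all points of one compact set to all points of another (Theorem~\ref{thm:main}). The only excess over $k$ comes from zeros that topology forces on the admissible fields.
\item Every compact connected $k$-dimensional submanifold of $\R^d$ is exactly the image of a decoder with $k$ flows, unless it is a surface of negative Euler characteristic. Such a surface needs exactly three (Theorem~\ref{thm:fit}).
\item At these depths, the infimum of the reconstruction risk over smooth encoders is zero for every distribution on the manifold (Corollary~\ref{cor:risk}).
\end{enumerate}
Under nonholonomic constraints, we know of no earlier global bound on the length of the list in terms of the dimension alone.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:results} states the results with examples. The two theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:fit}. Section~\ref{sec:concl} lists what remains open.

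\section{Model description and problem statement}\label{sec:model}

Manifolds are smooth, second countable, and without boundary. Let $\cF$ be a family of smooth vector fields on a connected $k$-manifold $M$.

\begin{assumption}\label{as:bg}
The fields in $\cF$ and their iterated Lie brackets span $T_xM$ at every $x\in M$.
\end{assumption}

If $\cF$ is any family of real-analytic fields on $\R^d$, the assumption holds when $M$ is any one of its orbits \cite{Nagano,Sus73}. This covers affine fields, polynomial fields, and neural nets with analytic activations.

\subsection{Feedback laws and the covering problem}

The \emph{admissible} fields are the closed-loop fields
\[
\cD:=\Big\{\sum_{i=1}^r u_iX_i:\ r\ge1,\ X_i\in\cF,\ u_i\in C_c^\infty(M)\Big\}.
\]
They are complete, and $\cD$ is closed under sums and under multiplication by smooth functions. We use the following classical result.

\begin{theorem}[Chow \cite{Chow}, Rashevskii \cite{Rash}]\label{thm:chow}
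Under Assumption~\ref{as:bg}, any two points of a connected open set $\Omega\subset M$ are joined within $\Omega$ by a finite concatenation of integral arcs of fields in $\cD$.
\end{theorem}

For $\bff=(f_1,\dots,f_m)$ and $\bt\in\R^m$, write $e^{\bt\bff}:=e^{t_mf_m}\circ\dots\circ e^{t_1f_1}$. Let $K_0,K_1\subset M$ be nonempty compact sets, and measure vectors with a fixed Riemannian metric. We say that $\bff\in\cD^m$ \emph{links $K_0$ to $K_1$}
\begin{itemize}
\item \emph{regularly}, if for all $x\in K_0$ and $y\in K_1$ there is $\bt\in(0,1)^m$ at which the map $\bt\mapsto e^{\bt\bff}x$ takes the value $y$ and has rank $k$;
\item \emph{robustly}, if there are $\eps>0$ and a neighborhood $V$ of $K_1$ such that $V\subset\{e^{\bt\bg}x:\bt\in\R^m\}$ for all $x\in K_0$ and all $\bg\in\cD^m$ with $\max_j\|g_j-f_j\|_{C^0}<\eps$.
\end{itemize}
Regularity is normal reachability \cite{Sus76} along one fixed list. It allows the times to be chosen, locally, as smooth functions of the endpoints. Robustness is what one needs if the fields are learned or approximated. The case $K_0=\{\xi\}$ is the decoder problem, and $K_0=K_1$ is motion planning.

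\subsection{The learning problem}

In the setting of \cite{HR}, the data follow a probability measure $\mu$ on $\R^d$. A smooth \emph{encoder} $\ba:\R^d\to[0,1]^m$, fields $\bff$ on $\R^d$, and a point $\xi$ define a reconstruction map and its risk,
\[
G(x):=e^{\ba(x)\bff}\xi,\qquad L_\mu(G):=\int|x-G(x)|\,\mu(dx).
\]
For a fixed decoder, the risk can tend to zero only if the image of the cube contains the support of $\mu$. Thus the covering problem governs the approximation error.

\section{Main results and examples}\label{sec:results}

For a nonempty compact set $K\subset M$, define
\[
\sigma(K):=\min\{q\ge0:\ \text{some $q+1$ fields in $\cD$ have no common zero in $K$}\}.
\]
Near each point, some admissible field is nonzero, so $\sigma(\{\xi\})=0$. Also $\sigma(K)\le k$, since every open cover of a $k$-manifold has a refinement consisting of $k+1$ families of disjoint open sets.

\begin{theorem}\label{thm:main}
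Let $k\ge3$, let Assumption~\ref{as:bg} hold, and let $K_0,K_1\subset M$ be nonempty and compact. The following are equivalent:
\begin{enumerate}
\item[(i)] $m\ge k+\sigma(K_0)+\sigma(K_1)$;
\item[(ii)] some $\bff\in\cD^m$ links $K_0$ to $K_1$ regularly;
\item[(iii)] some $\bff\in\cD^m$ links $K_0$ to $K_1$ robustly.
\end{enumerate}
\end{theorem}

If all tangent fields are allowed and robustness is not required, the topological term can almost always be removed from the decoder problem. For a compact connected $k$-manifold with Euler characteristic $\chi(M)$, put
\[
m(M):=\begin{cases}3&\text{if $k=2$ and $\chi(M)<0$,}\\ k&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:fit}
Let $M\subset\R^d$ be a compact connected submanifold of dimension $k\ge1$.
\begin{enumerate}
\item[(a)] For $m=m(M)$ and any $\xi\in M$, there are smooth compactly supported fields $f_1,\dots,f_m$ on $\R^d$, tangent to $M$, with $\{e^{\bt\bff}\xi:\bt\in[0,1]^m\}=M$. In particular, their orbit through $\xi$ is exactly $M$.
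\item[(b)] For $m<m(M)$, no complete $C^1$ fields $f_1,\dots,f_m$ on $\R^d$, point $\xi\in\R^d$, and $T<\infty$ satisfy $M\subset\{e^{\bt\bff}\xi:\bt\in[-T,T]^m\}$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $\dot x=\sum_{i=1}^ru_iX_i(x)$ be bracket generating, with $k\ge3$ and $X_1$ nowhere zero. A car with any number of trailers is of this form, as is a controllable driftless invariant system on a Lie group. Then $\sigma\equiv0$. For every compact set $K$ there are therefore $k$ smooth feedback laws that steer any state in $K$ to any other, when applied once each in a fixed order. Only the $k$ durations depend on the two states. If $K$ has interior, Sard's theorem rules out fewer laws, robust or not. If $M\subset\R^d$ is compact, robustness allows the laws to be taken from any uniformly dense class of smooth functions, such as polynomials.
\end{example}

\begin{example}\label{ex:all}
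Let $M$ be compact, $k\ge3$, and let $\cF$ consist of all vector fields. By Hopf's theorem, $\sigma(M)=0$ exactly when $\chi(M)=0$. Otherwise $\sigma(M)=1$, since two generic fields have no common zero. Hence a robust decoder needs $k$ flows if $\chi(M)=0$ and $k+1$ otherwise. Robust steering between all pairs needs $k$ and $k+2$ flows, respectively. When $\chi(M)\neq0$, exact decoders with $k$ flows exist by Theorem~\ref{thm:fit}, but none is robust.
\end{example}

\begin{example}
Let $M$ be compact, and let $\cF$ consist of the sections of a bracket-generating subbundle of rank $r$. A partition of unity shows that $\sigma(M)+1$ is the Schwarz genus \cite{Schwarz} of its sphere bundle, that is, the least number of open sets that cover $M$ and each carry a section. Transversality gives $\sigma(M)\le\lfloor k/r\rfloor$. For an oriented contact plane field on a compact $3$-manifold, robust steering between all pairs thus takes exactly three flows if the Euler class vanishes, and exactly five otherwise.
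\end{example}

\begin{corollary}\label{cor:risk}
Let $M$ be as in Theorem~\ref{thm:fit}, and let $\xi\in M$.
\begin{enumerate}
\item[(a)] One decoder with $m(M)$ flows satisfies $\inf_{\ba}L_\mu(G)=0$ for every probability measure $\mu$ on $M$. If $\mu$ has support $M$, this infimum is positive for each decoder with fewer flows.
\item[(b)] Let $k\ge3$, and put $m=k$ if $\chi(M)=0$ and $m=k+1$ otherwise. There are a decoder with $m$ flows and a constant $C$ such that, for every $\mu$ on $M$ and every integer $n\ge1$, some smooth $Cn$-Lipschitz encoder gives $\mu\{x:G(x)\neq x\}\le C/n$ and $L_\mu(G)\le C/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The decoder of Theorem~\ref{thm:fit}(a) is Lipschitz on the cube. It has a Borel right inverse, given by the lexicographically least preimage. Approximate this inverse in $L^1(\mu)$ by smooth maps into the cube. With fewer flows, the image of the cube is a compact set that misses a nonempty open subset of $M$.

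(b) Take $\bff$ linking $\{\xi\}$ to $M$ regularly, as in Example~\ref{ex:all}, and extend the fields to $\R^d$. There are balls $B(x_i,r)$, $1\le i\le N$, covering $M$, and smooth Lipschitz maps $\ba^i:\R^d\to[0,1]^m$ that are right inverses of the decoder on $M\cap B(x_i,2r)$. Split $B(x_i,2r)\setminus B(x_i,r)$ into $n$ shells of equal width, and select one of mass at most $1/n$. Let $\zeta_i$ be a smooth $O(n)$-Lipschitz cutoff that drops from $1$ to $0$ across this shell. Starting from $\ba=0$, replace $\ba$ by $(1-\zeta_i)\ba+\zeta_i\ba^i$ for $i=1,\dots,N$. The result is $O(n)$-Lipschitz and is a right inverse at every point of $M$ outside the $N$ selected shells. On the shells the error is at most the diameter of $M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first fields of the list will sweep out a small disc from each initial point. The last fields, run backward, will sweep out a small disc from each target. One field in the middle must then connect every disc of the first kind to every disc of the second, although its trajectories cannot cross. We achieve this by compressing all the discs toward finitely many models, so that finitely many connecting trajectories suffice.

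\subsection{Reduction to two propositions}

An \emph{$a$-disc}, $a\ge1$, is a smooth embedding $H:[-1,1]^a\to M$, which we often identify with its image. A \emph{compact family} is a set of $a$-discs that is compact in the $C^1$ topology.

\begin{proposition}\label{prop:grow}
Let $\cH$ be a compact family of $a$-discs with $a<k$. There is $f\in\cD$ such that every $H\in\cH$ has an interior point where $f$ is not tangent to $H$.
\end{proposition}

\begin{proposition}\label{prop:connect}
Let $\cH^+$ and $\cH^-$ be compact families of $a$-discs and $b$-discs, with $a,b\ge1$ and $a+b=k-1$. There is $f\in\cD$ such that, for all $H^\pm\in\cH^\pm$, some interior points $z^\pm\in H^\pm$ and some $t>0$ satisfy $e^{tf}z^+=z^-$ and
\begin{equation}\label{eq:trans}
T_{z^-}M=De^{tf}(T_{z^+}H^+)\oplus\R f(z^-)\oplus T_{z^-}H^-.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
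(i)$\Rightarrow$(ii). We begin with a uniform version of Krener's argument \cite{Krener}. Say that $\bg\in\cD^j$ \emph{attains rank $a$ on $K$} if, for each $x\in K$, the map $\bt\mapsto e^{\bt\bg}x$ has rank at least $a$ somewhere in $(0,\infty)^j$. Its restriction to a suitable small affine $a$-cube is then an $a$-disc, and the same cube serves for all nearby $x$. Covering the compact set $K$ by finitely many compact neighborhoods, we obtain a compact family that contains such a disc $H_x$ for every $x\in K$.

If $a<k$, Proposition~\ref{prop:grow} applied to this family gives $f$ such that $(\bg,f)$ attains rank $a+1$ on $K$. Indeed, this rank occurs when the last time is zero, hence also when it is small and positive. For the same reason, $\sigma(K)+1$ fields with no common zero in $K$ attain rank $1$ on $K$. By induction, some list of $\sigma(K)+a$ fields attains rank $a$ on $K$, for each $1\le a\le k$.

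Choose such lists $\bg^+$, for $K_0$ and rank $1$, and $\bg^-=(g_1^-,\dots,g_j^-)$, for $K_1$ and rank $k-2$. Apply Proposition~\ref{prop:connect} to their families of discs, and set
\[
\bff:=(\bg^+,f,-g_j^-,\dots,-g_1^-).
\]
This list has length $k+\sigma(K_0)+\sigma(K_1)$. Writing $\bt=(\bt^+,t,t_j^-,\dots,t_1^-)$, we have the identity
\begin{equation}\label{eq:id}
e^{\bt^-\bg^-}\big(e^{\bt\bff}x\big)=e^{tf}\big(e^{\bt^+\bg^+}x\big).
\end{equation}
Given $x\in K_0$ and $y\in K_1$, the proposition provides positive times with $z^+=e^{\bt^+\bg^+}x$, $z^-=e^{\bt^-\bg^-}y$, and $e^{tf}z^+=z^-$. Hence $e^{\bt\bff}x=y$. Differentiating \eqref{eq:id} shows that $De^{\bt^-\bg^-}(y)$ maps the range of $\partial_{\bt}e^{\bt\bff}x$ onto a space containing all three summands in \eqref{eq:trans}. So the rank is $k$.

By the implicit function theorem and the compactness of $K_0\times K_1$, the times can be chosen in a common bounded set. Rescaling the fields puts them in $(0,1)$. For larger $m$, append zero fields.

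(ii)$\Rightarrow$(iii). This is the usual stability argument for normal reachability \cite{Sus76,Grasse}. Fix $(x_0,y_0)\in K_0\times K_1$. The map $\bt\mapsto e^{\bt\bff}x_0$ has a smooth right inverse $\bt(\cdot)$ on a closed coordinate ball $\bar B(y_0,2r)$. For $x$ near $x_0$ and $\bg$ uniformly near $\bff$, the map $y\mapsto e^{\bt(y)\bg}x$ moves each point of this ball by less than $r$. By Brouwer's theorem, its image contains $B(y_0,r)$. Now take a finite subcover of $K_0\times K_1$.

(iii)$\Rightarrow$(i). Put $q_0=\min\{\sigma(K_0),m\}$ and $q_1=\min\{\sigma(K_1),m-q_0\}$. The first $q_0$ fields have a common zero $x\in K_0$, and the last $q_1$ have a common zero $y\in K_1$. Multiplying the last $q_1$ fields by a cutoff, we can make them vanish near $y$ with an arbitrarily small $C^0$ change. A point near $y$ is then reached from $x$ only if the middle $m-q_0-q_1$ flows reach it. By robustness and Sard's theorem, $m-q_0-q_1\ge k$. This forces $q_0=\sigma(K_0)$ and $q_1=\sigma(K_1)$, and (i) follows.
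\end{proof}

\subsection{Separating families of discs}

We will repeatedly use the following \emph{localization}. Suppose that every disc in a compact family has a subdisc with some $C^1$-open property, which may depend on the disc. Cover the family by finitely many small closed neighborhoods, and restrict the discs in each neighborhood to a fixed subcube. This produces finitely many compact families, each with a single such property, and every original disc contains a member of one of them.

The next lemma lets us treat these families in disjoint regions. Neither lemma of this subsection involves $\cD$ or requires $k\ge3$.

\begin{lemma}\label{lem:sep}
Let $\cH_1,\dots,\cH_N$ be compact families of discs in a manifold. There are pairwise disjoint open sets $W_1,\dots,W_N$ such that $W_i$ meets the interior of every disc in $\cH_i$.
\end{lemma}

\begin{proof}
Embed the manifold in some $\R^n$, and put $\varphi(x)=\sum_{l=1}^n3^l\sin x_l$. This function is nonconstant on every line. Indeed, if $x_l$ is the last coordinate that varies along the line, its term has oscillation $2\cdot3^l$, while the earlier terms have total oscillation less than $3^l$.

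The curves $\gamma(t)=H(t,0,\dots,0)$, $|t|\le\frac12$, with $H\in\bigcup_i\cH_i$, form a $C^1$-compact set of regular curves. For small $\eps>0$, the function $\varphi_\eps(x)=\varphi(x/\eps)$ is nonconstant on each of them. Otherwise there would be $\eps_j\to0$ and $\gamma_j\to\gamma$ with $\varphi_{\eps_j}\circ\gamma_j$ constant and $\gamma_j(0)/\eps_j\to x$ modulo $2\pi\Z^n$. Then $\gamma_j(\eps_jt)/\eps_j\to x+t\gamma'(0)$ modulo $2\pi\Z^n$ for every $t$, so $\varphi$ would be constant on a line.

Fix such an $\eps$. By compactness, there is $\delta>0$ such that the range of every $\varphi_\eps\circ\gamma$ contains an interval of length $\delta$. Choose disjoint open sets $A_i\subset\R$, each meeting every such interval, and put $W_i=\varphi_\eps^{-1}(A_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grow}]
If all fields in $\cD$ were tangent to the interior of an $a$-disc, so would be their brackets, contrary to Assumption~\ref{as:bg}. Localization therefore gives families $\cH_i$ and fields $X_i\in\cD$ with $X_i$ nowhere tangent to the members of $\cH_i$. Take $W_i$ from Lemma~\ref{lem:sep}. By compactness, some $u_i\in C_c^\infty(W_i)$ is nonzero at an interior point of each member of $\cH_i$. Put $f=\sum_iu_iX_i$.
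\end{proof}

We also need regions of a prescribed shape. Write points of $\R^c\times\R^a$ as $z=(v,w)$, with $c,a\ge1$, and use the maximum norm and its operator norm. A graph $v=h(w)$ \emph{crosses} the cube $z_0+\eps[-5,5]^{c+a}$ if, in the rescaled coordinates $(z-z_0)/\eps$, it is defined over $[-2,2]^a$ and satisfies $|v|\le1$ there. The following is an elementary relative of the dense forests of \cite{SW}.

\begin{lemma}\label{lem:cubes}
Put $N=11^c$, and let $\theta\le1/(22N+4)$. Consider a compact family of graphs $v=h(w)$ over a fixed closed cube, with $\|Dh\|\le\theta$, and an open set $W$ that meets the interior of each graph. For every small $\eps>0$, there are finitely many disjoint cubes $z_\alpha+\eps[-5,5]^{c+a}\subset W$ such that each graph crosses one of them.
\end{lemma}

\begin{proof}
We may assume that $W$ is bounded. Fix a bijection $\nu:(\Z/11\Z)^c\to\Z/N\Z$. Consider the centers $\eps(j,11l)$ with $j\in\Z^c$, $l\in\Z^a$, and $l_1\equiv\nu(j)\pmod N$. If two centers have the same $l$, their indices $j$ agree modulo $11$. Distinct centers are thus at least $11\eps$ apart, and their cubes are disjoint. Keep the cubes that lie in $W$.

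By compactness, there is $\rho>0$ such that each graph has a point $(v_0,w_0)$ whose $\rho$-neighborhood lies in $W$, with $h$ defined for $|w-w_0|\le\rho$. Choose $j$ with $|v_0-\eps j|\le\eps/2$, and then an allowed $l$ with $|w_0-11\eps l|\le11N\eps$. For small $\eps$ the corresponding cube was kept, and $|w-11\eps l|\le2\eps$ implies
\[
|h(w)-\eps j|\le\eps/2+\theta(11N+2)\eps\le\eps.\qedhere
\]
\end{proof}

\subsection{The middle field}

A \emph{box of type $a$} is a set $Q=[s_-,s_+]\times[-5,5]^{k-1}$ inside a chart with coordinates $(s,v,w)\in\R\times\R^{k-1-a}\times\R^a$, in which $\partial_s$ is the restriction of a field $Y_Q\in\cD$. Its \emph{top} is the face $s=s_+$. Below, $\theta>0$ is a small constant depending only on $k$, chosen so that Lemmas~\ref{lem:cubes} and~\ref{lem:collapse} apply.

A box $Q$ of type $a$ is a \emph{funnel} for a set of $a$-discs if the following holds. For every smooth $\iota:[-5,5]^a\to\R^{k-1-a}$ with $\|\iota\|_{C^1}\le\theta$ and every $\delta>0$, there is $Z\in\cD$, supported in $\intr Q$ and with $Zs=0$, such that:
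\begin{quote}
for each disc $H$ in the set, following $Y_Q+Z$ up to the top maps an open piece of $H\cap\intr Q$ diffeomorphically onto a graph $\{v=h(w):w\in(-1,1)^a\}$ with $\|h-\iota\|_{C^1}<\delta$.
\end{quote}
The order of the quantifiers is essential: the box is fixed before $\iota$ and $\delta$ are chosen. The next two lemmas are proved in Sections~\ref{ssec:funnels} and~\ref{ssec:wires}.

\begin{lemma}\label{lem:funnels}
In the setting of Proposition~\ref{prop:connect}, each of $\cH^+$ and $\cH^-$ can be split into finitely many sets, each with its own funnel, so that all the funnels are pairwise disjoint.
\end{lemma}

\begin{lemma}\label{lem:wire}
Let $C$ be the union of finitely many disjoint boxes and finitely many disjoint smooth embedded arcs, each meeting the boxes exactly in its endpoints. Let $Q\ne Q'$ be two of the boxes. Let $p,p'$ be interior points of their tops that lie on none of the arcs, and let $O$ be a neighborhood of $p'$ in the top of $Q'$. Suppose that $f\in\cD$ is a positive function times $Y_Q$ on $Q$, and a negative function times $Y_{Q'}$ on $Q'$. Then there is $\tilde f\in\cD$ with the same two properties, equal to $f$ on $C\setminus Q'$, whose trajectory from $p$ reaches $O$ without meeting $C$ in between.
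\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:connect}]
Let $Q_\alpha$ be the funnels for $\cH^+$, and $Q'_\beta$ those for $\cH^-$. Using cutoffs, choose $f\in\cD$ equal to $Y_{Q_\alpha}$ on each $Q_\alpha$ and to $-Y_{Q'_\beta}$ on each $Q'_\beta$. Choose distinct points $w_{\alpha\beta}\in(-1,1)^a$ and distinct points $w'_{\alpha\beta}\in(-1,1)^b$. Fix bump functions $\zeta_{\alpha\beta}$ with disjoint supports, equal to $1$ near $w'_{\alpha\beta}$.

Apply Lemma~\ref{lem:wire} once for each pair $(\alpha,\beta)$, adding each new trajectory to $C$. We obtain a field, still called $f$, with a trajectory from the point $(0,w_{\alpha\beta})$ of the top of $Q_\alpha$ to a point $q_{\alpha\beta}=(\hat v_{\alpha\beta},\hat w_{\alpha\beta})$ of the top of $Q'_\beta$. We can require $q_{\alpha\beta}$ to be as close to $(0,w'_{\alpha\beta})$ as we wish. Nearby trajectories define a local diffeomorphism $\Pi_{\alpha\beta}$ between the two tops, and they avoid the interiors of all boxes on the way.

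The image of $\{v=0\}$ under $\Pi_{\alpha\beta}$ is an $a$-dimensional submanifold through $q_{\alpha\beta}$ in a top of dimension $a+b$. Put
\[
\iota_\beta(w)=\sum_\alpha\zeta_{\alpha\beta}(w)\big(\hat v_{\alpha\beta}+A_{\alpha\beta}(w-\hat w_{\alpha\beta})\big),
\]
where the matrices $A_{\alpha\beta}$ are small and generic. If the points $q_{\alpha\beta}$ were taken close enough, then $\|\iota_\beta\|_{C^1}\le\theta$, and the graph of $\iota_\beta$ meets $\Pi_{\alpha\beta}(\{v=0\})$ transversally at $q_{\alpha\beta}$ for every $\alpha$. There are finitely many such intersections. So there is $\delta>0$ such that they all persist, transversally, when both graphs are perturbed by less than $\delta$ in $C^1$.

Use the funnel property with this $\delta$, taking $\iota=0$ in $Q_\alpha$ and $\iota=\iota_\beta$ in $Q'_\beta$. It gives a field $Z_Q$ for each box $Q$. On $Q$ we have $f=\rho_QY_Q$ with $\rho_Q$ nowhere zero. Replace $f$ by $f+\sum_Q\rho_QZ_Q\in\cD$. This leaves the maps $\Pi_{\alpha\beta}$ unchanged. Inside $Q$, the new trajectories are those of $Y_Q+Z_Q$, traversed upward in each $Q_\alpha$ and downward in each $Q'_\beta$.

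Now let $H^+$ and $H^-$ have funnels $Q_\alpha$ and $Q'_\beta$. Carry the piece of $H^+$ forward, and the piece of $H^-$ backward, to the top of $Q'_\beta$. By the choice of $\delta$, the images meet transversally in that top. The trajectory through the meeting point runs from some $z^+\in H^+$ to some $z^-\in H^-$ in positive time. The field $f$ is transverse to the top, and derivatives of transit maps agree with derivatives of the flow modulo $f$. This gives \eqref{eq:trans}.
\end{proof}

\subsection{Lemmas on funnels}\label{ssec:funnels}

Call $Y\in\cD$ \emph{nonsingular at $p$} if the vectors $\ad_Y^jX(p)$, with $j\ge0$ and $X\in\cD$, span $T_pM$. This condition is open in $p$. The next lemma is a form of the existence of nonsingular controls, due to Sontag \cite{Sontag} and Coron \cite{Coron}. We include a proof of the version we need.

\begin{lemma}\label{lem:nonsing}
If $X_0\in\cD$ and $X_0(p)\ne0$, there is $Y\in\cD$, nonsingular at $p$, such that $Y(p)$ is a positive multiple of $X_0(p)$.
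\end{lemma}

\begin{proof}
Choose coordinates near $p$ with $X_0=\partial_s$ and $s(p)=0$. Take finitely many fields in $\cD$ that are bracket generating at $p$, and subtract their $\partial_s$-components. This gives $X_1,\dots,X_r\in\cD$ with $X_is=0$ near $p$. For a word $I=i_1\dots i_q$ in $\{0,\dots,r\}$ and $1\le l\le r$, put $X_{I,l}=\ad_{X_{i_1}}\cdots\ad_{X_{i_q}}X_l$. These fields annihilate $s$ near $p$. For some $\kappa$, those with $|I|\le\kappa$ span $T_pM$ together with $X_0$.

Let $\mathbb A$ be the free associative algebra on $e_0,\dots,e_r$, and let $\mathbb A_\kappa$ be its quotient by the words longer than $\kappa$. For a control $U(t)=\sum_iu_i(t)e_i$, solve $S'=SU$, $S(0)=1$, in $\mathbb A_\kappa$. The products $\exp(t_1e_{i_1})\cdots\exp(t_qe_{i_q})$ form a group, and differentiation in the $t_j$ shows that they span $\mathbb A_\kappa$. Hence some piecewise constant $U$ drives $S$ through a basis of $\mathbb A_\kappa$. This property is stable under $L^1$ approximation, so we may take $U$ polynomial with $U(0)=e_0$. Then $S$ is polynomial, and its derivatives at $0$ span $\mathbb A_\kappa$.

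Define $\mathbb A$-valued polynomials $P_j=\sum_IP_{j,I}e_I$ by $P_0=1$ and $P_{j+1}=P_j'+UP_j$. Since $S^{(j)}=SP_j$, the images of the $P_j(0)$ span $\mathbb A_\kappa$.

For $\eps>0$, define $\tau=\tau(s)$ near $0$ by $s=\eps\int_0^\tau u_0$. Let $Y\in\cD$ equal $\eps\sum_iu_i(\tau)X_i$ near $p$. Then $Y(p)=\eps X_0(p)$ and $Y\tau=1$. If $Zs=0$, then for any smooth function $g$,
\[
[Y,g(\tau)Z]=g'(\tau)Z+\eps\sum_iu_i(\tau)g(\tau)[X_i,Z].
\]
By induction, $\ad_Y^jX_l=\sum_I\eps^{|I|}P_{j,I}(\tau)X_{I,l}$. For each word $J$ with $|J|\le\kappa$, choose finitely many numbers $\lambda_j$, independent of $\eps$, with $\sum_j\lambda_jP_j(0)=e_J$ in $\mathbb A_\kappa$. Then
\[
\eps^{-|J|}\sum_j\lambda_j\ad_Y^jX_l(p)=X_{J,l}(p)+O(\eps).
\]
For small $\eps$, these vectors and $X_0(p)$ span $T_pM$.
\end{proof}

A nonsingular field makes the missing directions available one after another along its trajectories. The next lemma uses each of them once to compress a box.

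\begin{lemma}\label{lem:collapse}
The following holds if $\theta=\theta(k)$ is small enough. Let $Q$ be a box of type $a$, and let $c=k-1-a\ge1$. Suppose that $s_-<s_0<s_1<\dots<s_c<s_+$, that $Z_1,\dots,Z_c\in\cD$ satisfy $Z_js=0$ on $Q$, and that the fields $B_j:=Z_j(s_j,\cdot)$ on $[-5,5]^{k-1}$ satisfy $\|B_j-\partial_{v_j}\|_{C^1}\le\theta$. Then $Q$ is a funnel for the set of all $a$-discs that contain a smooth piece
\[
\{(s(w),h_0(w),w):w\in[-2,2]^a\},\qquad s_-<s(w)<s_0,\quad|h_0|\le1,\quad\|Dh_0\|\le\theta.
\]
\end{lemma}

\begin{proof}
Write $z=(v,w)$. Let $\cT$ be the set of transit maps of $Y_Q+Z$ from $s=s_0$ to $s=s_+$, where $Z\in\cD$ is supported in $\intr Q\cap\{s>s_0\}$ and $Zs=0$.

For any $u_j\in C_c^\infty((-5,5)^{k-1})$, the map
\begin{equation}\label{eq:impulse}
e^{u_cB_c}\circ\dots\circ e^{u_1B_1}
\end{equation}
is a $C^1$ limit of elements of $\cT$. To see this, take $\zeta\in C_c^\infty(\R)$ of integral $1$, and put
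\[
Z=\sum_j\eta^{-1}\zeta\big((s-s_j)/\eta\big)u_j(z)Z_j.
\]
With $s=s_j+\eta\tau$, the $j$th term gives the equation $dz/d\tau=\zeta(\tau)u_j(z)Z_j(s_j+\eta\tau,z)$. This equation depends smoothly on $\eta$, and its transit map at $\eta=0$ is $e^{u_jB_j}$.

Given $\iota$, define
\[
\psi(v,w)=e^{v_1B_1}\circ\dots\circ e^{v_cB_c}(\iota(w),w),\qquad(v,w)\in[-4,4]^{k-1}.
\]
Its $C^1$ distance from the identity is $O(\theta)$. For small $\theta$, it is therefore an embedding into $(-5,5)^{k-1}$, and $\psi([-3,3]^{k-1})\supset[-2,2]^{k-1}$. Let $\pi_j$ be the linear map that sets $v_1,\dots,v_j$ to zero, with $\pi_0$ the identity. In the coordinates provided by $\psi$, the field $B_j$ equals $\partial_{v_j}$ on the range of $\pi_{j-1}$.

In those coordinates, take $u_j=-\lambda_jv_j$ on $[-3,3]^{k-1}$, with $\lambda_j>0$, and cut it off inside $(-4,4)^{k-1}$. On $[-3,3]^{k-1}$, the map $e^{u_jB_j}\circ\pi_{j-1}$ is $\pi_{j-1}$ followed by $v_j\mapsto e^{-\lambda_j}v_j$. It tends to $\pi_j$ in $C^1$ as $\lambda_j\to\infty$. In \eqref{eq:impulse}, let first $\lambda_1\to\infty$, then $\lambda_2\to\infty$, and so on. We conclude that
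\[
R:=\psi\circ\pi_c\circ\psi^{-1}
\]
is a $C^1$ limit on $[-2,2]^{k-1}$ of elements of $\cT$. The map $R$ takes values in the graph of $\iota$, and is $O(\theta)$-close to $\pi_c$ in $C^1$.

Let $\Phi\in\cT$ be close to $R$. Since $Z=0$ below $s_0$, the given piece of a disc arrives at the top as
\[
w\longmapsto\Phi(h_0(w),w)=:\big(\iota(\omega(w))+E(w),\ \omega(w)\big).
\]
For small $\theta$, the map $\omega$ is within $\frac12$ of the identity in $C^1$ on $[-2,2]^a$. So it is an embedding, $\omega((-2,2)^a)\supset[-1,1]^a$, and $\|D\omega^{-1}\|\le2$. The function $v-\iota(w)$ vanishes on the range of $R$. Hence $E\to0$ in $C^1$ as $\Phi\to R$, uniformly in $h_0$. Over $(-1,1)^a$ the image is the graph of $\iota+E\circ\omega^{-1}$, which proves the funnel property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:funnels}]
We first find disjoint regions with nonsingular fields. Each disc $H\in\cH^\pm$ has an interior point $p$ at which some admissible field is not tangent to it. By Lemma~\ref{lem:nonsing}, we may take this field $Y$ to be nonsingular at $p$. Choose a chart $U$ around $p$ on which $Y=\partial_s$ is nonsingular, and a subdisc in $U$ nowhere tangent to $Y$. Localizing $\cH^+$ and $\cH^-$ separately gives finitely many families $\cH_i$ with data $(U_i,Y_i)$. Lemma~\ref{lem:sep}, applied to all of them together, gives disjoint open sets $W_i\subset U_i$ such that $W_i$ meets the interior of each member of $\cH_i$. It remains to find disjoint funnels for $\cH_i$ inside $W_i$.

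Fix $i$, and write the coordinates of $U_i$ as $(s,z)$. Let $a$ now denote the dimension of the discs in $\cH_i$, and put $c=k-1-a\ge1$. Given $H\in\cH_i$, choose an interior point $(s_*,z_*)\in H\cap W_i$. Choose numbers $s_-<s_*<s_0<s_+$ and a bounded open set $D\ni z_*$ with $[s_-,s_+]\times\bar D\subset W_i$. The tangent space of $H$ at this point projects onto an $a$-plane $P\subset\R^{k-1}$.

In these coordinates, $\ad_{Y_i}^jX=\partial_s^jX$. By nonsingularity, the $z$-components of the vectors $X(s,z_*)$ span $\R^{k-1}$ as $X$ ranges over $\cD$ and $s$ over any open subinterval of $(s_0,s_+)$. We can thus choose $s_0<s_1<\dots<s_c<s_+$ and $X_1,\dots,X_c\in\cD$ so that the $z$-components of the $X_j(s_j,z_*)$ span a complement of $P$. Let $Z_j\in\cD$ equal $X_j-(X_js)Y_i$ near $[s_-,s_+]\times\bar D$, and put $B_j=Z_j(s_j,\cdot)$.

Choose affine coordinates $z=(v,w)$ centered at $z_*$, with $B_j(z_*)=\partial_{v_j}$ and $P=\{v=0\}$. Shrink $D$ so that $|B_j-\partial_{v_j}|<\theta/2$ on $D$. A subdisc of $H$ lies in $(s_-,s_0)\times D$ and projects diffeomorphically onto a graph $v=h(w)$ over a small closed cube, with $\|Dh\|<\theta$. All discs near $H$ have such subdiscs over the same cube, depending continuously on the disc.

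By compactness, we obtain finitely many compact families $\cH_{il}$ of graphs in $\R^{k-1}$. Each comes with its own affine coordinates, set $D_{il}$, times, and fields $Z_j$. Lemma~\ref{lem:sep}, applied in $\R^{k-1}$, gives disjoint open sets $W_{il}\subset D_{il}$ such that $W_{il}$ meets the interior of each member of $\cH_{il}$. Lemma~\ref{lem:cubes} gives disjoint cubes of side $10\eps$ in $W_{il}$ such that each member crosses one.

Multiply each cube by its interval $[s_-,s_+]$, and rescale the cube to $[-5,5]^{k-1}$. The resulting boxes are disjoint and lie in $W_i$. In the rescaled coordinates, $\eps B_j$ is within $\theta/2$ of $\partial_{v_j}$ and has derivative $O(\eps)$. For small $\eps$, Lemma~\ref{lem:collapse} applies with the fields $\eps Z_j$. Each box is therefore a funnel for the discs whose graphs cross its cube.
\end{proof}

\subsection{Lemmas on connecting trajectories}\label{ssec:wires}

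Theorem~\ref{thm:chow} provides paths that may have corners and self-intersections. The following lemma lets a trajectory of a single field make the same progress, one arc at a time.

\begin{lemma}\label{lem:sweep}
Let $I$ be an embedded integral arc of $X\in\cD$ from $z$ to $z'\ne z$, and let $U\supset I$ and $V\ni z'$ be open. There is an open neighborhood $V_0$ of $z$ with the following property. Suppose that $f\in\cD$ has a trajectory $\gamma$ from a point $p\notin U$ to $V_0$. Then, for some nonnegative $u\in C_c^\infty(U)$, the trajectory of $f+uX$ from $p$ follows an initial part of $\gamma$ and then stays in $U$ until it reaches $V$.
\end{lemma}

\begin{proof}
Take coordinates $(s,y)$ on a neighborhood of $I$ in $U$, with $X=\partial_s$, $z=(0,0)$, and $z'=(\ell,0)$. Put
\[
\Psi=s-\eps^{-1}\sum_iy_i^2,\qquad A_\beta=\{\Psi\ge\beta,\ s\le\ell+\delta\}.
\]
For small $\eps,\delta>0$, the set $A_{-\delta}$ is a compact subset of the chart, and its part with $s\ge\ell$ lies in $V$. Let $V_0=\{\Psi>-\delta/2,\ s<\ell\}$.

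If $\gamma$ meets $V$, take $u=0$. Otherwise, use Sard's theorem to choose a regular value $\beta\in(-\delta,-\delta/2)$ of $\Psi\circ\gamma$. Let $q$ be the first point of $\gamma$ in $A_\beta$. Since $q\notin V$, we have $s(q)<\ell$ and $\Psi(q)=\beta$. Since $\gamma$ enters at $q$ and $\beta$ is regular, $f\Psi(q)>0$.

Let $\zeta_1$ be smooth and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Let $\zeta_2\ge0$ be smooth, equal to $1$ on $(-\infty,\ell]$ and to $0$ on $[\ell+\delta,\infty)$. For $\lambda>0$, put $u=\lambda\zeta_1(\Psi-\beta)\zeta_2(s)$. This function is supported in $A_\beta$, so the trajectory is unchanged up to $q$. Afterward, while it stays in $A_\beta\cap\{s\le\ell\}$,
\[
|\dot y|\le L,\qquad\dot\Psi=f\Psi+\lambda\zeta_1(\Psi-\beta),\qquad|f\Psi|\le L,
\]
with $L$ independent of $\lambda$.

The functions $(\Psi,y)$ are also coordinates. So there is $\eta>0$ such that $f\Psi\ge\eta$ wherever $|y-y(q)|\le\eta$ and $|\Psi-\beta|\le\eta$. Take $\lambda$ with $\lambda\zeta_1(\eta)\ge2(L+\eta)$. For a time $\eta/L$ after $q$, as long as the trajectory stays in the region above, we get
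\[
\dot\Psi\ge\eta+\tfrac\lambda2\zeta_1(\Psi-\beta).
\]
During this time it cannot leave through $\Psi=\beta$. Moreover, $\Psi-\beta\le\ell+\delta$ in the region, and
\[
\int_0^{\ell+\delta}\frac{dr}{\eta+\lambda\zeta_1(r)/2}\longrightarrow0\qquad(\lambda\to\infty).
\]
For large $\lambda$ the trajectory must therefore leave before time $\eta/L$. It does so through $s=\ell$, at a point of $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wire}]
The set $\Omega=M\setminus C$ is connected. Removing disjoint coordinate boxes does not disconnect $M$, and the arcs have codimension $k-1\ge2$.

The trajectory of $f$ from $p$ enters $\Omega$ at once. Let $z_0$ be a point on it shortly after $p$. Take a short integral arc of $-Y_{Q'}$ that starts in $\Omega$, passes through $p'$, and ends in $\intr Q'$. By Theorem~\ref{thm:chow}, join $z_0$ to the start of this arc by embedded integral arcs $I_1,\dots,I_{N-1}$ in $\Omega$, and call the short arc $I_N$.

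Put $U_i=\Omega$ for $i<N$. Choose an open set $U_N\supset I_N$ with $U_N\cap C\subset Q'$ and $U_N\cap\partial Q'\subset O$, avoiding the arcs of $C$. Put $V_N=\intr Q'$. For $i=N,\dots,1$, let $V_{i-1}$ be the neighborhood that Lemma~\ref{lem:sweep} gives for $(I_i,U_i,V_i)$.

The original trajectory reaches $z_0\in V_0$. Apply Lemma~\ref{lem:sweep} for $i=1,\dots,N$ in turn. The first $N-1$ modifications are supported in $\Omega$, and keep the trajectory in $\{p\}\cup\Omega$. The last adds a nonnegative multiple of $-Y_{Q'}$ supported in $U_N$. It brings the trajectory into $Q'$ through $U_N\cap\partial Q'\subset O$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fit}}\label{sec:fit}

\subsection{Construction of the decoder}

It suffices to construct the fields on $M$, for some initial point and some cube $[0,T]^m$. We can then rescale the fields, move the initial point to $\xi$ by a diffeomorphism of $M$, and extend the fields to $\R^d$. The case $k=1$ is the rotation of a circle.

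Suppose that $M$ is a surface with $\chi(M)<0$. Let $f_3$ be the gradient of a Morse function. Choose a coordinate square whose interior contains its finitely many zeros. Let $f_1,f_2$ be the coordinate fields on the square, cut off outside it, and start at its lower left corner. Every backward trajectory of $f_3$ enters the open square. By compactness, it does so within a bounded time, so three flows suffice.

In all remaining cases, $M$ carries a field $f$ with finitely many zeros, each having coordinates in which
\begin{equation}\label{eq:model}
f=-x_2\partial_1+x_1\partial_2+\sum_{j\ge3}\pm x_j\partial_j.
\end{equation}
For $k\ge3$, start from a field with nondegenerate zeros. The models \eqref{eq:model} realize both indices $\pm1$. By Hopf's degree theorem, a model of the right index can be spliced in around each zero without creating others. For $k=2$, use a rotation field on the sphere or the projective plane, and a nowhere zero field on the torus or the Klein bottle.

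We claim that there are finitely many disjoint, smoothly embedded closed $(k-1)$-balls whose union $\Sigma$ satisfies
\begin{equation}\label{eq:section}
M=\bigcup_{0\le t\le T}e^{tf}\Sigma\qquad\text{for some }T<\infty.
\end{equation}
At each zero $p$, take a small ball $D_p$ centered at $p$ in the hyperplane $x_2=0$. Because of the rotation in \eqref{eq:model}, every point of a small open neighborhood $N_p$ of $p$ flows backward into $D_p$ within time $\pi$. Let $O$ be the open set of points whose backward trajectories meet $\bigcup_pN_p$.

A backward half-trajectory contained in $D_p$ has $x_1=x_2=0$ and is bounded, so it converges to $p$. Hence the backward trajectory of each $x\in M\setminus O$ contains a regular point outside $\bigcup_pD_p$, at a negative time. Near this point choose coordinates $(v,w)\in\R^{k-1}\times\R$ with $f=\partial_w$, on a chart that avoids $\bigcup_pD_p$. The backward trajectories of all points near $x$ contain segments $v=\mathrm{const}$ over a common interval of $w$.

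Since $M\setminus O$ is compact, finitely many compact families of such segments account for all its points. Lemmas~\ref{lem:sep} and~\ref{lem:cubes} give disjoint cubes outside $\bigcup_pD_p$ such that each segment crosses one. In the slice $w=0$ of each rescaled cube, take a smooth closed ball containing $\{|v|\le2\}$. The open sets swept out by the interiors of these balls in positive time cover $M\setminus O$. Together with the sets $e^{tf}N_p$, $t\ge0$, they cover $M$. Compactness now gives \eqref{eq:section}.

Finally, we place $\Sigma$ in one coordinate hyperplane. The disc theorem \cite[Ch.~8, Thm.~3.1]{Hirsch} says that any two embeddings of a closed $(k-1)$-ball in a connected $k$-manifold differ by a compactly supported diffeomorphism. Choose a chart disjoint from $\Sigma$, and disjoint target balls in its slice $[0,1]^{k-1}\times\{0\}$. Move the balls of $\Sigma$ onto the targets one at a time, each within the complement of the others, which is connected because $k\ge2$. Pulling the chart back, we obtain a chart with $\Sigma\subset[0,1]^{k-1}\times\{0\}$.

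Let $f_1,\dots,f_{k-1}$ be the first $k-1$ coordinate fields of this chart, cut off away from that slice. Start at the origin, and let $f_k=f$. By \eqref{eq:section}, the decoder is onto. This proves (a).

\subsection{The obstruction for surfaces}

The decoder is a $C^1$ map on $\R^m$, so its image has Hausdorff dimension at most $m$. Thus $m\ge k$. It remains to show that $\chi(M)\ge0$ if $k=2$ and
\[
M\subset\bigcup_{|t|\le T}e^{tf_2}\Gamma,\qquad\Gamma:=\{e^{tf_1}\xi:|t|\le T\}.
\]
Here $\Gamma$ is a point, a compact embedded $C^1$ arc, or an embedded $C^1$ circle.

The field $f_2$ is tangent to $M$. Otherwise $(x,t)\mapsto e^{tf_2}x$ would immerse an open subset of $M\times\R$ into the image of $\R^2$ under the decoder, which would then have Hausdorff dimension at least three.

Let $p\in M$ be a zero of $f_2$, and let $A$ be the linearization of $f_2|_M$ at $p$. Given $0\ne v\in T_pM$, choose $x_n\in M$ and $r_n\downarrow0$ with $(x_n-p)/r_n\to v$. Choose $t_n\in[-T,T]$ with $e^{-t_nf_2}x_n\in\Gamma$. Along a subsequence, $t_n\to t$ and
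\[
\frac{e^{-t_nf_2}x_n-p}{r_n}\longrightarrow e^{-tA}v\ne0.
\]
So $p\in\Gamma$, the set $\Gamma$ is not a point, and $e^{-tA}v$ lies on the tangent line $\ell$ of $\Gamma$ at $p$. In other words, every trajectory of $A$ in the plane $T_pM$ meets $\ell$.

If $A$ had a real eigenvector, that vector would span $\ell$. Then $\ell$ would be invariant, and no trajectory starting outside it could meet it. Hence $A$ has nonreal eigenvalues, and $\det A>0$. Every zero of $f_2|_M$ is therefore nondegenerate of index $+1$. The Poincar\'e--Hopf theorem gives $\chi(M)\ge0$, which proves (b).\qed

\begin{remark}
The $C^1$ hypothesis in (b) cannot be weakened to Lipschitz continuity. Push the saddle $x_1\partial_1-x_2\partial_2$ forward by the spiral map $z\mapsto ze^{i\log|z|}$ of $\mathbb C$. The resulting field has index $-1$. It is smooth away from $0$ and commutes with scaling by $e^{2\pi}$, so it is Lipschitz. Along a nonconstant trajectory of the saddle, $\arg z$ varies by at most $\pi/2$, while $\log|z|$ varies by at least $6-\log\sqrt2$ in any time interval of length $12$. Every trajectory of the new field thus meets the real axis in each such interval, and no nonconstant half-trajectory stays on that axis. Using this model at the zeros of index $-1$, the construction above covers every compact connected surface with two Lipschitz flows.
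\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the number of flows needed to cover a compact part of an orbit once feedback is allowed. It does not depend on the length of the brackets needed to span the tangent space, or on the metric size of the set. Beyond the dimension, it records only the unavoidable common zeros of the admissible fields. For manifold learning, the architecture of \cite{HR} therefore needs no latent variables beyond the intrinsic dimension, apart from one more for surfaces of negative Euler characteristic.

Several questions remain. The proof of Theorem~\ref{thm:main} uses $k\ge3$ and Assumption~\ref{as:bg}, so it does not treat surfaces, or orbits of smooth families whose brackets fail to span. The construction gives no useful bounds on the size or the derivatives of the feedback laws. Such bounds, combined with Corollary~\ref{cor:risk} and the estimates of \cite{HR}, would show how much is gained statistically by using a few more flows than the minimum. It would also be interesting to know when the optimal length can be attained by alternating just two fields, in the spirit of \cite{LS}.

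\end{document}
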